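\documentclass[11pt]{article}
\usepackage{fullpage,microtype,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\Rare}{\mathrm{Rare}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\def\eps{\varepsilon}
\def\1{\mathbf{1}}

\title{Given a Simple Grammar, Language Models Need Only Hallucinate\\
at the Monofact Rate of a Squared Corpus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calibrated language models hallucinate sparse, arbitrary facts at about the monofact rate, the fraction of training documents whose fact occurs only once. A model can avoid this by quoting its training data, but then it cannot write a new true inequality or reword a fact it knows. We determine how well a model can learn, without labels, what it may safely improvise. We assume $n$ independent, error-free documents with one fact each, and a known family of $e^d$ \emph{grammars}, with $d\ll n$. An unknown member of the family says which documents express the same fact and gives nearly exact probabilities for their wordings. Nothing is assumed about which facts are true, how many there are, or how often they are mentioned.

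We give an algorithm, not computationally efficient, that learns the language on all frequently mentioned facts, including wordings and systematic statements it has never seen. Up to a small additive error, it hallucinates at no more than the monofact rate of a corpus of order $n^2/d$ documents. This is optimal: for every profile of fact frequencies there is a family of grammars for which every model that generalizes, calibrated or not, hallucinates that often in some world. Thus, in a world with $M$ facts, about $\sqrt{dM}$ documents are enough for a model to stop guessing, far fewer than it needs to learn the facts. For statistical-query learners, the ordinary monofact rate remains a lower bound, up to a logarithmic factor in the corpus size. For rewording a given document with an exact grammar, the worst-case threshold is $d^{1/3}M^{2/3}$ documents.
\end{abstract}

\section{Introduction}

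Much of what a language model (LM) writes has never been written before. Some of this novelty is wanted, such as a correct inequality between two large numbers or a familiar fact in new words. Some of it is hallucination, such as the title of a book that does not exist. Kalai and Vempala \cite{KV} showed that the second kind is a statistical consequence of good prediction. When facts are sparse and arbitrary, a calibrated LM hallucinates at about the \emph{monofact rate}, the fraction of training documents whose fact occurs exactly once.

An LM can escape this bound by giving up calibration and declining to guess. The difficulty is knowing when to decline. An LM that only quotes its corpus never hallucinates, but it has also given up the novelty that we wanted. Kalai and Vempala close their paper by asking how a pretrained model can be converted into a factual one, and how it could tell that an unseen inequality may be made up while an unseen title may not. In their model, this distinction is supplied by a given map from documents to facts. A real learner has no such map. We determine, under an assumption on wording described below, how well it can do from text alone.

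\paragraph{What text reveals about truth.}
A corpus has no negative examples, but it has repeats. Suppose an LM spreads its probability evenly over $10^{30}$ plausible titles, of which $10^{12}$ are real and equally popular. A sample of $10^8$ titles consists almost entirely of monofacts and says little about which titles are real. Yet about 5,000 pairs in the sample coincide, where the LM predicts none. So the LM can learn that it must not invent titles long before it learns the titles. A family of inequalities that the LM models correctly produces no such surplus.

Two things make this harder than counting duplicates. Facts have unknown and widely varying frequencies. More seriously, no document need ever recur verbatim, so what counts as a repeat is itself unknown.

\paragraph{Simplified setting.}
As in \cite{KV}, the training documents are i.i.d.\ and error-free, and each carries one \emph{factoid}. A \emph{grammar} maps documents to factoids and gives a distribution over the wordings of each factoid. A systematic family, such as the true inequalities, is a single factoid with many wordings. The learner knows a family of $e^d$ grammars. One of them, unknown to the learner, has the correct map and nearly exact wording probabilities in $\chi^2$ divergence. The distribution $p$ over facts is arbitrary: there is no prior, no sparsity or regularity assumption, and no bound on the number of facts. The LM may abstain.

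\paragraph{Results.}
Let $\MM(m)$ be the expected mass of the facts missing from $m$ documents, which is also the expected monofact rate of $m+1$ documents. For every $\eps$ there is $C=\mathrm{poly}(1/\eps)$ for which the following holds when $n\ge Cd$ and the $\chi^2$ error of the grammar is at most $1/C$. With probability at least $1-\eps$, our algorithm outputs an LM with
\[
\text{Hallucination rate}\le \MM\!\left(\frac{n^2}{Cd}\right)+\eps,
\qquad
\text{Abstention rate}\le \MM\!\left(\frac nC\right)+\eps .
\]
The LM also \emph{generalizes}. It is within $\ell_1$ distance $\eps$ of the true language on the set of all documents, seen or unseen, whose fact has probability at least $C/n$ (Corollary~\ref{cor:mm}).

The corpus size $n^2/d$ is the right one. For every profile of fact frequencies there is a family of $2^d$ grammars with the following property. Every algorithm that generalizes has a world in which it hallucinates at the profile's monofact rate for $O(n^2/d)$ documents, up to a small additive error (Theorem~\ref{thm:lower}). This lower bound does not assume calibration, so it also applies after any post-training that uses only the corpus.

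Two further results mark the limits of the gain. First, a learner that sees the language only through $q$ averages over single documents, each of accuracy $n^{-1/2}$, has a similar lower bound with corpus size $O(n\log q)$ (Theorem~\ref{thm:sq}). Second, rewording a \emph{given} document is harder than writing freely. With an exact grammar it can be done safely when nearly all facts have probability well above $\sqrt{d/n^3}$, and for some families this threshold cannot be lowered (Theorems~\ref{thm:rewrite} and~\ref{thm:rewritelower}).

\paragraph{Interpretation.}
Consider Zipf frequencies on $n^2$ facts, with $d=n^{o(1)}$. The monofact rate tends to $1/2$, so in a sparse regular world a calibrated LM hallucinates half of the time. Our upper bound is $\eps+o(1)$. With $n^4$ facts the two rates become $3/4$ and $1/2$, and the second is unavoidable in the worst case for a model that generalizes.

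Facts therefore fall into three ranges. Those with probability well above $1/n$ can be learned. Those between $d/n^2$ and $1/n$ are mostly never seen, but the model can find out that it does not know them. Those well below $d/n^2$ can pass for a systematic family.

\paragraph{Organization.}
Section~\ref{sec:related} discusses related work and Section~\ref{sec:prelim} gives preliminaries. Section~\ref{sec:model} defines the model and Section~\ref{sec:guarantees} states the guarantees. Section~\ref{sec:proof} proves the main theorem, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:closed} treats rewording, Section~\ref{sec:cors} proves the corollaries, and Section~\ref{sec:conclusions} concludes. The appendix proves a concentration bound.

\section{Related work}\label{sec:related}

\paragraph{Monofact bounds.}
The bound of \cite{KV} rests on the Good--Turing estimator \cite{Good}. It was extended to prompts and abstentions by Kalai et al.\ \cite{KNVZ} and studied empirically by Miao and Kearns \cite{MK}. Das and Srivastava \cite{DS} show that, in sparse regular worlds, producing unseen facts is almost equivalent to hallucinating. The arbitrary facts in these bounds are designated in advance. Our worlds mix arbitrary and systematic facts, and the learner must separate them. Another line of work derives hallucination from limited memory \cite{GL,Xu}. We do not limit memory.

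\paragraph{Generation from positive examples.}
The closest work is that of Wu, Grama and Szpankowski \cite{WGS}. They prove an impossibility result for proper learners by hiding a random set of far more than $n^2$ facts behind the birthday paradox. Theorem~\ref{thm:lower} uses their idea, applied in $d$ independent blocks and to arbitrary frequencies. Their positive result uses a sample size proportional to the VC dimension of the possible fact sets, which is at least $M$ when any $M$ factoids may be the true ones. We show that, given a grammar, the birthday obstruction is the only one, so the dependence on $M$ drops to $\sqrt M$. Generation in the limit \cite{KM,KMV} studies validity and breadth as the sample size tends to infinity.

\paragraph{Learning from repeats.}
Chao \cite{Chao} used doubletons to bound the number of unseen species, and Arora, Risteski and Zhang \cite{ARZ} used duplicates to measure the support of generative models. Johnson et al.\ \cite{JTDM} detect hallucinations by training on pairs of independent responses to the same input. Our learner receives no pairs and does not know which documents share a fact.

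\paragraph{Distribution testing.}
Our exponents come from distribution testing. On a known domain of size $M$, with failure probability $e^{-d}$, the leading sample complexities of identity and closeness testing are $\sqrt{dM}$ and $d^{1/3}M^{2/3}$ \cite{DGPP,DGKPP}, refining \cite{BFRSW,Pan,CDVV}. We borrow the strategy of learning in $\chi^2$ and then testing from \cite{ADK}, the splitting of heavy elements from \cite{DK}, and a statistic in the style of the cross-match test \cite{Ros}. Those bounds cannot be applied directly to documents, whose number is unrestricted here. The new work in Theorem~\ref{thm:main} is to certify a distribution over documents at a cost governed by the facts, when the map to facts is unknown, and to assemble certified pieces so that the hallucination rate matches the lower bound with coefficient one.

\section{Mathematical Preliminaries}\label{sec:prelim}

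\subsection{Standard definitions and notation}
All sets of documents and factoids are finite. For a measure $w$, we write $w(A)=\sum_{x\in A}w(x)$ and $w(\phi)=\sum_x w(x)\phi(x)$. The image of $D$ under a map $f$ is $f\circ D$. For a distribution $p$, real $m\ge1$ and $t>0$, let
\[
\MM_p(m):=\sum_y p(y)(1-p(y))^m,\qquad \Rare_p(t):=\sum_{y:\,p(y)<t}p(y).
\]
These are two forms of the same tail. Since $1-mp\le(1-p)^m\le e^{-mp}$,
\begin{equation}\label{eq:mmrare}
\Rare_p(t)-mt\;\le\;\MM_p(m)\;\le\;\Rare_p(t)+e^{-mt}.
\end{equation}
The \emph{profile} of $p$ is the multiset of its positive probabilities. We will use the bound $\E[1/(N+1)]\le 1/((n+1)q)$ for $N\sim\Bin(n,q)$.

\subsection{The pair statistic}
Suppose each of finitely many cells $c$ receives $\Poi(a_c)$ red points and $\Poi(b_c)$ blue points, all independently. Within each cell, order the points at random and pair the first with the second, the third with the fourth, and so on. The \emph{pair statistic} $Z$ is the number of pairs of one color minus the number of mixed pairs. Let
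\[
S:=\sum_c\frac{(a_c-b_c)^2}{1+a_c+b_c},\qquad V:=\sum_c\frac{b_c^2}{1+b_c}.
\]

\begin{lemma}\label{lem:pair}
Let $u>0$ and $\Delta:=u+\sqrt{uV}$. With probability at least $1-5e^{-u}$,
\[
S/18-58\Delta\;\le\; Z\;\le\;4S+58\Delta .
\]
\end{lemma}

The proof is in Appendix~\ref{app:pair}. The error $\Delta$ does not depend on the number of cells. By Cauchy--Schwarz, every set $I$ of cells satisfies
\begin{equation}\label{eq:cs}
\sum_{c\in I}|a_c-b_c|\le\sqrt{S\cdot\Bigl(|I|+\sum_c(a_c+b_c)\Bigr)} .
\end{equation}

\section{The model}\label{sec:model}

Let $X$ be the set of documents and $Y$ the set of factoids. A \emph{grammar} is a pair $\gamma=(f,k)$, where $f:X\to Y$ and $k:X\to(0,1]$ sums to one on each nonempty fiber $f^{-1}(y)$. Thus $k(x)$ is the probability of wording the factoid $f(x)$ as $x$. A \emph{world} is a distribution $D$ on $X$ together with a true grammar $\gamma_*=(f_*,k_*)$. Its fact distribution is $p:=f_*\circ D$.

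\subsection{Assumptions}
\begin{enumerate}
\item \textbf{Good training data.} The learner receives $n$ independent samples from $D$. The facts are the factoids with $p(y)>0$, and the hallucinations are the documents in $H:=\{x: p(f_*(x))=0\}$.

\item \textbf{Simple grammar.} The learner knows a family $\Gamma$ containing $\gamma_*$, with $|\Gamma|\le e^d$ and $d\ge1$.

\item \textbf{Fluency.} Let $\bar D(x):=p(f_*(x))\,k_*(x)$. The world is \emph{$\xi$-fluent} if
\[
\sum_{x\notin H}\frac{(D(x)-\bar D(x))^2}{\bar D(x)}\le\xi .
\]
This implies $\|D-\bar D\|_1\le\sqrt\xi$. A $0$-fluent world is called \emph{exact}.
\end{enumerate}

An LM is a measure $g$ on $X$ with $g(X)\le1$. It abstains with probability $1-g(X)$, and its hallucination rate is $g(H)$. To measure generalization, let
\[
X_t:=\{x: p(f_*(x))\ge t\},\qquad \err_t(g):=\sum_{x\in X_t}|g(x)-D(x)|.
\]
When facts have many wordings, almost all of $X_t$ is absent from the corpus, and quoting the corpus does not make $\err_t$ small.

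\paragraph{Example: titles and inequalities.}
One grammar maps all true inequalities to one factoid and gives each title its own. Another does the reverse, and a third merges titles that share a first word. In the first grammar, the factoid for inequalities can have probability far above $1/n$ even though no inequality is ever repeated. Generalizing then means writing new inequalities.

\paragraph{Example: converting a pretrained LM.}
Let $G$ be a full-support LM trained on separate data, and let $\mathcal F$ be a family of maps $X\to Y$. Each $f\in\mathcal F$ gives a grammar with $k(x)=G(x)/G(f^{-1}(f(x)))$. Fluency says that $G$ has learned how factoids are worded, though it may be entirely wrong about which are true. Here $d=\ln|\mathcal F|$ does not count the parameters of $G$, and our algorithm is a way of post-training $G$ without labels.

\section{Guarantees}\label{sec:guarantees}

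In the next three statements, the algorithm is given $\Gamma$, $\eps$ and the corpus, and nothing else. The first statement is in terms of monofact rates.

\begin{corollary}\label{cor:mm}
For every $\eps\in(0,1/2]$ there are $C=\mathrm{poly}(1/\eps)$ and an algorithm such that, if $n\ge Cd$, then in every $(1/C)$-fluent world, with probability at least $1-\eps$,
\[
g(H)\le\MM_p\!\left(\frac{n^2}{Cd}\right)+\eps,\qquad
1-g(X)\le\MM_p\!\left(\frac nC\right)+\eps,\qquad
\err_{C/n}(g)\le\eps .
\]
\end{corollary}

The second applies even when almost every arbitrary fact in the corpus is a monofact.

\begin{corollary}\label{cor:M}
For every $\eps\in(0,1/2]$ there are $C=\mathrm{poly}(1/\eps)$ and an algorithm such that, in every $(1/C)$-fluent world with at most $M$ facts, if $n\ge C(d+\sqrt{dM})$, then $g(H)\le\eps$ and $\err_{C/n}(g)\le\eps$ with probability at least $1-\eps$.
\end{corollary}

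\subsection{Analysis approach}
Both corollaries follow from our main theorem.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1/2]$ there are $C=O(\eps^{-11})$ and an algorithm such that, if $n\ge Cd$, then in every $(1/C)$-fluent world, with probability at least $1-\eps$,
\[
\err_{C/n}(g)\le\eps\qquad\text{and}\qquad g(H)\le\Rare_p\!\left(\frac{Cd}{n^2}\right)+\eps .
\]
\end{theorem}

Each grammar proposes a candidate LM, which rewords the factoids that are frequent according to that grammar. We do not try to identify the true grammar, which may be impossible. Instead, every candidate is tested against the corpus through every grammar in $\Gamma$. A correct candidate passes all of these tests. A candidate that passes has, in particular, passed the test of the true grammar, and so it agrees with $D$ on its own support, apart from very rare facts.

Choosing a single passing candidate is not enough, because it may cover very rare facts at the expense of common ones. We therefore combine passing candidates greedily on disjoint sets of documents.

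\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Testing one candidate}
Fix $\eta\in(0,1/4]$, $u\ge1$ and an integer $m\ge u/\eta^4$. Set $M:=\eta^4m^2/u$, so that $M\ge m$.

Let $w$ be an LM with support $R$. For a grammar $(f,k)$ and $y\in f(R)$, write $w_y$, $D_y$ and $\bar D_y$ for the masses that $w$, $D$ and $\bar D$ give to $R\cap f^{-1}(y)$. Let $w^y$ and $k^y$ be the restrictions of $w$ and $k$ to this set, normalized to be distributions. Define
\[
A:=\{x\in R: k^{f(x)}(x)>w^{f(x)}(x)\},\qquad
\phi(x):=\begin{cases}\1_A(x)-w^{f(x)}(A)&x\in R,\\0&x\notin R.\end{cases}
\]
Then $|\phi|\le1$ and $w(\phi)=0$.

The test uses $m$ fresh documents, with empirical distribution $\hat D$, and a second batch of $\Poi(m)$ fresh documents. It accepts $w$ if the following hold for every $(f,k)\in\Gamma$.
\begin{enumerate}
\item \textbf{Mass.} $|\hat D(R)-w(R)|\le2\eta$.
\item \textbf{Wording.} $\hat D(\phi)\le2\eta$.
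\item \textbf{Repeats.} Give each $y\in f(R)$ its own $n_y:=1+\lfloor Mw_y\rfloor$ cells. The red points are the documents of the second batch that lie in $R$. The blue points are $\Poi(m\,w(R))$ samples from $w/w(R)$. Place each point $x$ in a uniformly random cell of $f(x)$. The pair statistic must satisfy $Z\le120u/\eta^2$.
\end{enumerate}
The zero measure is always accepted.

\begin{lemma}\label{lem:test}
Fix $w$ and an $\eta^2$-fluent world. With probability at least $1-9|\Gamma|e^{-u}$, both of the following hold.
\begin{enumerate}
\item[(i)] If $\sum_{x\in R}(D(x)-w(x))^2/w(x)\le\eta^2$, then $w$ is accepted.
\item[(ii)] If $w$ is accepted, then $|w(R)-D(R)|\le3\eta$ and $\sum_{x\in R\cap X_{1/M}}|w(x)-D(x)|\le141\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $\hat D(R)$ and each $\hat D(\phi)$ is within $\eta$ of its mean, except with probability $2e^{-m\eta^2/2}\le2e^{-u}$ each. In the third test, the cells of $y$ have $a_c=mD_y/n_y$ and $b_c=mw_y/n_y\le m/M$. Hence $V\le m^2/M=u/\eta^4$ and $\Delta\le2u/\eta^2$. By Lemma~\ref{lem:pair}, except with probability $5e^{-u}$ for each grammar,
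\begin{equation}\label{eq:Z}
S/18-116u/\eta^2\le Z\le4S+116u/\eta^2 .
\end{equation}
Assume that none of these exceptions occurs.

(i) Cauchy--Schwarz gives $\sum_{x\in R}|D(x)-w(x)|\le\eta$, so the first two tests pass. For every grammar, $n_y\ge Mw_y$ and Cauchy--Schwarz within each fiber give
\[
S\le m^2\sum_y\frac{(D_y-w_y)^2}{n_y}\le\frac{m^2}{M}\sum_y\frac{(D_y-w_y)^2}{w_y}\le\frac{m^2}{M}\,\eta^2=\frac u{\eta^2}.
\]
By \eqref{eq:Z}, the third test passes.

(ii) The first claim follows from the mass test. For the second, consider the tests of the true grammar. By \eqref{eq:Z}, $S\le4248u/\eta^2$. Let $F_0:=\{y\in f_*(R):p(y)\ge1/M\}$. There are at most $M$ such factoids, and they own at most $2M$ cells. Also $\sum_c(a_c+b_c)\le2m\le2M$. So \eqref{eq:cs} gives
\[
\sum_{y\in F_0}|D_y-w_y|\le\frac1m\sqrt{4248\,\frac{u}{\eta^2}\cdot4M}\le131\eta .
\]
On $R\cap f_*^{-1}(y)$ we have $\bar D=\bar D_y\,k_*^y$. By the choice of $A$, and since $\|D-\bar D\|_1\le\eta$,
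\[
\sum_y\bar D_y\TV{k_*^y-w^y}=\bar D(\phi)\le\hat D(\phi)+2\eta\le4\eta .
\]
Therefore
\[
\sum_{x\in R\cap X_{1/M}}|w(x)-\bar D(x)|
\le\sum_{y\in F_0}\Bigl(|w_y-\bar D_y|+2\bar D_y\TV{k_*^y-w^y}\Bigr)\le132\eta+8\eta .
\]
Replacing $\bar D$ by $D$ costs at most another $\eta$.
\end{proof}

\subsection{The algorithm}
Set
\[
r:=\Bigl\lceil\frac8\eps\Bigr\rceil,\quad \eta:=\frac{\eps}{200r},\quad K:=\Bigl\lceil\frac{32}{\eps\eta^2}\Bigr\rceil,\quad
u:=2d+\ln\frac{100r}\eps,\quad m:=\Bigl\lfloor\frac n{8r}\Bigr\rfloor,\quad n_0:=\Bigl\lfloor\frac n2\Bigr\rfloor .
\]
\begin{enumerate}
\item For each $\gamma=(f,k)\in\Gamma$, let $N_y$ count the first $n_0$ documents that $f$ maps to $y$. Let $R_\gamma:=\{x:N_{f(x)}\ge K\}$. Define $w_\gamma(x):=N_{f(x)}k(x)/n_0$ on $R_\gamma$, and $w_\gamma:=0$ elsewhere.
\item Let $U_1:=X$. In rounds $i=1,\dots,r$, test the restriction of every $w_\gamma$ to $U_i$, using the same two fresh batches for all $\gamma$. Let $w_i$ be an accepted restriction of largest mass, or zero if there is none. Let $R_i$ be its support, and set $U_{i+1}:=U_i\setminus R_i$.
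\item Let $w:=\sum_iw_i$ and output $g:=w/\max\{1,w(X)\}$.
\end{enumerate}
If the corpus runs out, the algorithm outputs $g=0$. Write $w_*$ and $R_*$ for the candidate of the true grammar and its support.

\begin{lemma}\label{lem:true}
In a $\xi$-fluent world,
\[
\E\sum_{x\in R_*}\frac{(D(x)-w_*(x))^2}{w_*(x)}\le4\xi+\frac2K
\qquad\text{and}\qquad
\E\,D\bigl(X_{2K/n_0}\setminus R_*\bigr)\le\frac2K .
\]
\end{lemma}

\begin{proof}
Use $(D-w_*)^2\le2(D-\bar D)^2+2(\bar D-w_*)^2$. For $x\in R_*$ and $y=f_*(x)$ we have $p(y)>0$ and $w_*(x)=\bar D(x)N_y/(n_0p(y))$. Since $N_y\sim\Bin(n_0,p(y))$,
\[
\E\left[\frac{n_0p(y)}{N_y}\,\1_{N_y\ge K}\right]\le2\,\E\left[\frac{n_0p(y)}{N_y+1}\right]\le2,
\]
so the first term contributes at most $4\xi$. On a fiber with $N_y\ge K$, the sum of $(\bar D-w_*)^2/w_*$ is $(N_y-n_0p(y))^2/(n_0N_y)$. Replacing $N_y$ by $K$ in the denominator bounds the expected contribution of this fiber by $p(y)/K$. So the second term contributes at most $2/K$.

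Finally, if $n_0p(y)\ge2K$, Chebyshev's inequality gives $\Pr[N_y<K]\le4/(n_0p(y))\le2/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\eta=\Theta(\eps^2)$, $K=O(\eps^{-5})$ and $u=O(d\ln(1/\eps))$. So for a suitable $C=O(\eps^{-11})$ and all $n\ge Cd$,
\[
m\ge u/\eta^4,\qquad C\ge K,\qquad \frac1M\le\frac{Cd}{n^2},\qquad \frac1M\le\frac1m\le\frac{2K}{n_0}\le\frac Cn .
\]
In particular, the world is $(1/K)$-fluent and $\eta^2$-fluent.

Imagine the corpus continued by an infinite i.i.d.\ stream. The tests use $rm+\Poi(rm)$ documents, which exceeds $n/2$ with probability at most $e^{-n/8}\le\eps/4$. By Lemma~\ref{lem:true} and Markov's inequality, except with probability $\eps/4$,
\begin{equation}\label{eq:good}
\sum_{x\in R_*}\frac{(D(x)-w_*(x))^2}{w_*(x)}\le\eta^2
\qquad\text{and}\qquad D\bigl(X_{2K/n_0}\setminus R_*\bigr)\le\eta .
\end{equation}
The candidates of each round are fixed before its batches are drawn. So the conclusions of Lemma~\ref{lem:test} hold in all $r|\Gamma|$ tests, except with probability $9re^{2d-u}<\eps/4$. Assume that none of these three exceptions occurs.

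The first bound in \eqref{eq:good} is inherited by every restriction of $w_*$. Hence the restriction of $w_*$ is accepted in every round, and its mass is within $\eta$ of $D(R_*\cap U_i)$. By the greedy choice,
\[
D(R_i)\ge w_i(R_i)-3\eta\ge w_*(R_*\cap U_i)-3\eta\ge D(R_*\cap U_{r+1})-4\eta .
\]
The sets $R_i$ are disjoint, so summing over the rounds gives $D(R_*\cap U_{r+1})\le1/r+4\eta$. Also $w(X)\le1+3r\eta$, so $\|g-w\|_1\le3r\eta$.

Since $X_{C/n}\subseteq X_{2K/n_0}\subseteq X_{1/M}$, Lemma~\ref{lem:test}(ii) and \eqref{eq:good} yield
\[
\err_{C/n}(g)\le3r\eta+141r\eta+D\bigl(X_{2K/n_0}\cap U_{r+1}\bigr)\le144r\eta+\frac1r+5\eta\le\eps .
\]
Subtracting the two conclusions of Lemma~\ref{lem:test}(ii) gives $w_i(R_i\setminus X_{1/M})\le D(R_i\setminus X_{1/M})+144\eta$. As $H$ is disjoint from $X_{1/M}$,
\[
g(H)\le w(X\setminus X_{1/M})\le\Rare_p(1/M)+144r\eta\le\Rare_p(Cd/n^2)+\eps .\qedhere
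\]
\end{proof}

\section{Lower bounds on hallucination rate}\label{sec:lower}

We now show that Theorem~\ref{thm:main} is tight for every profile, up to the dependence on $\eps$. The algorithm below may be randomized, may know the profile $\pi$, and is only required to generalize on facts of probability at least $\eta/d$. The algorithm of Theorem~\ref{thm:main}, with $\eps=\eta^2/3$, meets this requirement once $n\ge Cd/\eta$.

\begin{theorem}\label{thm:lower}
Fix a profile $\pi$, integers $n\ge d\ge1$, and $\eta\in(0,1/4)$. Let $t:=\eta d/n^2$. There is a family of at most $2^d$ grammars with the following property. If an algorithm has $\E[\err_{\eta/d}(g)]\le\eta^2$ in every exact world, then in some exact world
\[
\E[g(H)]\ge\Rare_\pi(t)-4\eta\ge\MM_\pi\!\left(\frac{\ln(1/\eta)}{\eta}\cdot\frac{n^2}d\right)-5\eta .
\]
The profile of this world is obtained from $\pi$ by merging some groups of entries smaller than $t$.
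\end{theorem}

Merging can only decrease $\Rare(t)$, so the first inequality also holds with the world's own profile in place of $\pi$. If $\pi$ is uniform on $M$ facts and $d\le n<\sqrt{\eta dM}$, the hallucination rate is at least $1-4\eta$. This matches Corollary~\ref{cor:M}.

\begin{proof}
The second inequality is \eqref{eq:mmrare}. Let $\pi$ have $\ell$ entries, and call those below $t$ rare. We may assume that their total mass $\mu$ exceeds $4\eta$. Divide them into $d$ groups by adding each in turn to the lightest group. The group masses $\mu_j$ are within $t\le\eta/d$ of $\mu/d$, so $\eta/d\le\mu_j\le5/(4d)$.

Let $X$ consist of one document for each entry that is not rare, together with blocks $B_1,\dots,B_d$ of $N$ documents each, where $N$ is large. For $s\in\{0,1\}^d$, the grammar $\gamma_s$ makes $B_j$ a single factoid with uniform wording when $s_j=1$. Every other document is its own factoid.

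Draw a world as follows. The bits $s_j$ are independent, with $\Pr[s_j=1]=\eta$, and the true grammar is $\gamma_s$. Entries that are not rare go to their own documents. If $s_j=1$, the mass $\mu_j$ is spread uniformly over $B_j$. If $s_j=0$, the entries of group $j$ go to distinct, uniformly random documents of $B_j$.

We first compare the laws of the corpus given $s_j=0$ and given $s_j=1$. Generate both from the same $n$ indices drawn from $\pi$. Some index of group $j$ is repeated with probability at most $\binom n2t\mu_j\le5\eta/8$. Otherwise, the documents falling in $B_j$ are a uniform tuple of distinct documents in one case, and independent uniform documents in the other. So the two laws are within total variation distance $5\eta/8+n^2/N\le\eta$.

Let $O_j:=\sum_{x\in B_j}\min\{g(x),\mu_j/N\}\in[0,\mu_j]$. When $s_j=1$, we have $B_j\subseteq X_{\eta/d}$, and the block contributes at least $\mu_j-O_j$ to $\err_{\eta/d}(g)$. The hypothesis therefore gives $\eta\sum_j\E[\mu_j-O_j\mid s_j=1]\le\eta^2$. By the comparison above,
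\[
\sum_j\E[O_j\mid s_j=0]\ge\sum_j\E[O_j\mid s_j=1]-\eta\mu\ge\mu-2\eta .
\]
When $s_j=0$, at most $\ell$ documents of $B_j$ are true, so $g(H\cap B_j)\ge O_j-\ell\mu_j/N$. Hence
\[
\E[g(H)]\ge(1-\eta)(\mu-2\eta-\ell/N)\ge\mu-4\eta
\]
for large $N$. Some world attains this average.
\end{proof}

Our algorithm compares documents with one another. A common idealization of gradient training instead sees only averages over single documents \cite{Kearns}. A \emph{statistical query} is a function $\phi:X\to[0,1]$, and a valid answer is any number within $n^{-1/2}$ of $D(\phi)$. Such learners do not get the squared corpus, even with only two grammars.

\begin{theorem}\label{thm:sq}
Fix a profile $\pi$, integers $n,q\ge1$, and $\eta\in(0,1/4)$. Let $t:=1/(n\ln(2q/\eta))$. There is a family of two grammars with the following property. Suppose an algorithm accesses $D$ only through $q$ adaptive statistical queries, and has $\E[\err_\eta(g)]\le\eta$ in every exact world under all valid answers. Then in some exact world with profile $\pi$, and under some valid answers, $\E[g(H)]\ge\Rare_\pi(t)-3\eta$.
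\end{theorem}

\begin{proof}
Use the previous construction with this $t$ and a single block, and assume $\mu>3\eta$. Let $D_1$ be the language with $s_1=1$. Fix the algorithm's coins and answer each query by $D_1(\phi)$. This determines $q$ queries and an output $g_1$. Averaged over the coins, $g_1$ has $\E[O_1]\ge\mu-\eta$.

Now draw the world with $s_1=0$. The positions of the rare entries can be coupled with independent uniform positions, except with probability $\ell^2/N$. The squares of the rare entries sum to at most $t$. By Hoeffding's inequality, a fixed query then has $|D(\phi)-D_1(\phi)|>n^{-1/2}$ with probability at most $2e^{-2/(nt)}\le\eta/(2q)$.

Answer $D_1(\phi)$ whenever this is valid, and $D(\phi)$ otherwise. For large $N$, the output is $g_1$ with probability at least $1-\eta$. So $\E[g(H)]\ge\E[O_1]-\eta-\ell/N\ge\mu-3\eta$.
\end{proof}

\section{Closed-domain hallucination}\label{sec:closed}

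Kalai and Vempala observe that no statistical reason is apparent for hallucinating when the source document is given, since the output can be checked against the source. That check needs the map from documents to facts. When the map must be learned, a statistical obstruction appears.

A \emph{rewriter} $T$ takes a fresh document $x\sim D$ and returns a random document $x'$. Write $DT$ for the law of $x'$. The rewriter \emph{copies} if $x'=x$, \emph{restates} if $x'\ne x$ and $f_*(x')=f_*(x)$, and \emph{hallucinates} if $x'\in H$. The rewriter $T_\gamma$ of a grammar $(f,k)$ draws $x'$ from $k$ on the fiber of $f(x)$. Always copying is safe but useless, so we ask for as little copying as under the true grammar.

\begin{theorem}\label{thm:rewrite}
For every $\eps\in(0,1/2]$ there are $C=\mathrm{poly}(1/\eps)$ and an algorithm such that, if $n\ge Cd$, then in every exact world, with probability at least $1-\eps$, it outputs $\gamma\in\Gamma$ with
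\[
(DT_\gamma)(H)\le\TV{f_*\circ(DT_\gamma)-p}\le\Rare_p\!\left(C\sqrt{d/n^3}\right)+\eps
\]
and $\Pr[T_\gamma\text{ copies}]\le\Pr[T_{\gamma_*}\text{ copies}]+\eps$.
\end{theorem}

With at most $M$ facts, the $\Rare$ term is at most $\eps$ once $n\ge\mathrm{poly}(1/\eps)\,d^{1/3}M^{2/3}$. The proof is a closeness test applied through every grammar.

\begin{proof}
Let $m:=n/8$, $u:=2d+\ln(20/\eps)$ and $M_0:=\eps^2m^{3/2}/(13000\sqrt u)$. For suitable $C$, we have $u\le m\le M_0$ and $1/M_0\le C\sqrt{d/n^3}$. Take two batches of $\Poi(m)$ documents. They fit in half of the corpus except with probability $\eps/4$.

For each $\gamma\in\Gamma$ and $(f',k')\in\Gamma$, let the cells be the factoids of $f'$. The red points are the first batch, and the blue points are the second batch rewritten by $T_\gamma$. Here $V\le m$, so $\Delta\le2\sqrt{um}$. Keep $\gamma$ if $Z\le116\sqrt{um}$ for every $f'$. Lemma~\ref{lem:pair} holds for all pairs of grammars except with probability $\eps/4$.

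Since $DT_{\gamma_*}=D$, the true grammar has $S=0$ for every $f'$ and is kept. If $\gamma$ is kept, then $S\le4176\sqrt{um}$ for $f'=f_*$. Let $p':=f_*\circ(DT_\gamma)$ and $F_0:=\{y:p(y)\ge1/M_0\}$. By \eqref{eq:cs},
\[
\sum_{y\in F_0}|p(y)-p'(y)|\le\frac1m\sqrt{4176\sqrt{um}\cdot3M_0}\le\eps .
\]
Thus $\TV{p-p'}=\sum_y(p(y)-p'(y))_+\le\eps+\Rare_p(1/M_0)$.

Finally, the copy probability of a grammar $(f,k)$ is $D(k)$. The other half of the corpus estimates all of these to within $\eps/2$, except with probability $\eps/4$. Output the kept grammar with the smallest estimate.
\end{proof}

Below this threshold, each restatement can cost one hallucination. The construction adapts the heavy and light elements used in lower bounds for closeness testing \cite{BFRSW,CDVV}.

\begin{theorem}\label{thm:rewritelower}
For every $\eps\in(0,1/2]$ there is $C$ such that, for all integers $d\ge1$ and $n\ge Cd$, there are a family of $2^d$ grammars and a distribution over exact worlds with the following properties. Every fact has probability at least $\sqrt{d/n^3}/C$. Averaged over the worlds, $T_{\gamma_*}$ restates with probability $1/4$. On the same average, the rewriter $T$ learned by any algorithm satisfies
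\[
\Pr[T\text{ hallucinates}]\ge\Pr[T\text{ restates}]-\eps .
\]
\end{theorem}

\begin{proof}
Let $\alpha:=\eps/2$, $\nu:=n/d$ and $L:=36/(\eps\sqrt\alpha)$, and take $C$ large enough that $\alpha\nu\ge1$. There are $d$ blocks. Each has $A+B$ \emph{topics} of two documents each, where $A:=\lceil\alpha\nu\rceil$ and $B:=\lceil L\nu^{3/2}\rceil$. In the grammar $\gamma_s$, each topic of block $j$ is one factoid with uniform wording if $s_j=1$, and two separate factoids if $s_j=0$.

Draw $s$ uniformly. In each block, a random set of $A$ topics is \emph{common}. Each common topic has probability $\alpha/(dA)$, split evenly between its documents. The other $B$ topics are \emph{rare} and have probability $(1-\alpha)/(dB)$ each. This is split evenly if $s_j=1$, and placed on one of the two documents at random if $s_j=0$. The first two claims follow for large $C$.

Condition on the input lying in a rare topic of block $j$. We show that the laws of the corpus and input under $s_j=0$ and $s_j=1$ are within total variation distance $\eps/2$. We may use a corpus of $\Poi(2n)$ documents, at a cost of $2e^{-n/4}\le\eps/4$.

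In block $j$, each common topic then occurs a Poisson number of times with mean in $[1,2]$. So it occurs exactly twice with probability at least $1/6$. Each rare topic has mean at most $2\nu/B$. Let $P$ and $Q$ count the common and rare topics of the block that occur exactly twice. They are independent, with
\[
\E\bigl[(P+1)^{-1/2}\bigr]\le\sqrt{6/(\alpha\nu)},\qquad \E[Q]\le2\nu^2/B\le2\sqrt\nu/L .
\]
Except with probability $2/L^2+2/L$, no rare topic of the block occurs three or more times, and the input's topic does not occur at all.

Reveal the other blocks, the topic of every document, the numbers $P$ and $Q$, and the type of every topic that does not occur exactly twice. This information has the same law under both values of $s_j$. Outside the exceptional event, the only remaining difference lies in which twice-seen topics show the same document both times. This set is uniformly random given its size. Its size is $\Bin(P+Q,1/2)$ if $s_j=1$, and $Q+\Bin(P,1/2)$ if $s_j=0$.

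Shifting $\Bin(P,1/2)$ by one changes it in total variation by its largest atom, which is at most $(P+1)^{-1/2}$. So the two laws of the size are within $Q/\sqrt{P+1}$. The total distance for the Poisson corpus is at most
\[
\frac{2\sqrt6}{L\sqrt\alpha}+\frac2{L^2}+\frac2L\le\frac9{L\sqrt\alpha}=\frac\eps4 .
\]

For $b\in\{0,1\}$, let $e_b$ be the probability that the input's topic is rare, its block has bit $b$, and $T$ returns the other document of that topic. We have shown that $|e_0-e_1|\le\eps/2$. The rewriter hallucinates with probability at least $e_0$, and restates with probability at most $e_1+\alpha$.
\end{proof}

In this family, whenever the rewriter of a grammar does not copy, it restates, hallucinates, or was given a common topic. A grammar that copies no more often than the true one therefore hallucinates with average probability at least $1/8-\eps$. So the threshold in Theorem~\ref{thm:rewrite} is optimal up to its constant.

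\section{Proofs of Corollaries}\label{sec:cors}

Apply Theorem~\ref{thm:main} with $\eps/2$, obtaining a constant $C_1$, and let $C:=2C_1/\eps$. In both corollaries, $\err_{C/n}(g)\le\err_{C_1/n}(g)\le\eps/2$.

\begin{proof}[Proof of Corollary~\ref{cor:mm}]
By \eqref{eq:mmrare}, $\Rare_p(C_1d/n^2)\le\MM_p(n^2/(Cd))+\eps/2$, which bounds the hallucination rate. Similarly,
\[
1-g(X)\le1-D(X_{C_1/n})+\eps/2=\Rare_p(C_1/n)+\eps/2\le\MM_p(n/C)+\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:M}]
With at most $M$ facts, $\Rare_p(C_1d/n^2)\le C_1dM/n^2\le C_1/C^2\le\eps/2$.
\end{proof}

\section{Conclusions, limitations, and future work}\label{sec:conclusions}

The monofact rate measures how much a model does not know. Given a simple and accurate grammar, the monofact rate of a corpus of size $n^2/d$ measures how much of that ignorance can remain hidden from it in the worst case. The evidence that separates a book title from an inequality is already in the text: arbitrary facts repeat more often than a model that improvises them would predict. Removing all repeated facts from a corpus would discard this evidence.

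Our results have several limitations. Fluency is a strong assumption. It can fail if a few members of a systematic family are far more popular than the grammar predicts, and we do not treat errors of that kind. The algorithms enumerate $\Gamma$ and are not efficient, and we have not optimized the powers of $\eps$. The lower bounds hold for particular families of grammars, and other families may be easier. Theorem~\ref{thm:sq} concerns an idealization, which does not capture a network that memorizes individual examples. We assume error-free data, one factoid per document, and no truth labels, and our main theorem has no prompts. Finally, unlike the ordinary monofact rate, $\MM_p(n^2/d)$ cannot in general be read off the corpus, since extrapolation of this kind stops near $n\log n$ \cite{OSW}.

It would be interesting to know the right exponent when wording probabilities are correct only up to a large constant factor. Another question is whether the pair statistic can be turned into a practical training objective, with one network proposing text and a second searching for a notion of sameness under which real text repeats too often.

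\begin{thebibliography}{99}\small
\bibitem{ADK} J. Acharya, C. Daskalakis, G. Kamath. Optimal testing for properties of distributions. NeurIPS, 2015.
\bibitem{ARZ} S. Arora, A. Risteski, Y. Zhang. Do GANs learn the distribution? Some theory and empirics. ICLR, 2018.
\bibitem{BFRSW} T. Batu, L. Fortnow, R. Rubinfeld, W. Smith, P. White. Testing that distributions are close. FOCS, 2000.
\bibitem{CDVV} S. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA, 2014.
\bibitem{Chao} A. Chao. Nonparametric estimation of the number of classes in a population. Scandinavian Journal of Statistics, 1984.
\bibitem{DS} N. Das, P. Srivastava. Innovation: An almost characterization of hallucination. arXiv:2605.26808, 2026.
\bibitem{DGKPP} I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, E. Price. Optimal testing of discrete distributions with high probability. STOC, 2021.
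\bibitem{DGPP} I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Sample-optimal identity testing with high probability. ICALP, 2018.
\bibitem{DK} I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. FOCS, 2016.
\bibitem{Good} I. J. Good. The population frequencies of species and the estimation of population parameters. Biometrika, 1953.
\bibitem{GL} A. Guo, J. Li. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. arXiv:2602.00906, 2026.
\bibitem{JTDM} D. Johnson, D. Tarlow, D. Duvenaud, C. Maddison. Experts don't cheat: Learning what you don't know by predicting pairs. ICML, 2024.
\bibitem{KNVZ} A. Kalai, O. Nachum, S. Vempala, E. Zhang. Why language models hallucinate. arXiv:2509.04664, 2025.
\bibitem{KV} A. Kalai, S. Vempala. Calibrated language models must hallucinate. STOC, 2024. arXiv:2311.14648.
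\bibitem{KMV} A. Kalavasis, A. Mehrotra, G. Velegkas. On the limits of language generation: Trade-offs between hallucination and mode collapse. STOC, 2025.
\bibitem{Kearns} M. Kearns. Efficient noise-tolerant learning from statistical queries. Journal of the ACM, 1998.
\bibitem{KM} J. Kleinberg, S. Mullainathan. Language generation in the limit. NeurIPS, 2024.
\bibitem{MK} M. Miao, M. Kearns. Hallucination, monofacts, and miscalibration: An empirical investigation. Preprint, 2025.
\bibitem{OSW} A. Orlitsky, A. Suresh, Y. Wu. Optimal prediction of the number of unseen species. PNAS, 2016.
\bibitem{Pan} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Transactions on Information Theory, 2008.
\bibitem{Ros} P. Rosenbaum. An exact distribution-free test comparing two multivariate distributions based on adjacency. Journal of the Royal Statistical Society B, 2005.
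\bibitem{WGS} C. Wu, A. Grama, W. Szpankowski. No free lunch: Fundamental limits of learning non-hallucinating generative models. ICLR, 2025. arXiv:2410.19217.
\bibitem{Xu} G. Xu, A. Guo, Y. Hu, X. Wu, Y. Liu, Z. Wang. Learning rules, memorizing facts: An information-theoretic view of hallucination. arXiv:2610.16233, 2026.
\end{thebibliography}

\appendix

\section{Pair statistic bounds}\label{app:pair}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Discard cells with $a_c=b_c=0$. Let $\lambda_c:=a_c+b_c$, $\theta_c:=(a_c-b_c)/\lambda_c$ and $\psi(\lambda):=\lambda^2/(1+\lambda)$, so that $S=\sum_c\theta_c^2\psi(\lambda_c)$. Let $N_c\sim\Poi(\lambda_c)$ be the number of points in cell $c$, and put
\[
P:=\sum_c\lfloor N_c/2\rfloor,\qquad W:=\sum_c\theta_c^2\lfloor N_c/2\rfloor .
\]
Given the $N_c$, the colors are independent, and each pair in cell $c$ adds to $Z$ an independent sign with mean $\theta_c^2$. By Hoeffding's inequality, $|Z-W|\le\sqrt{2uP}$ except with probability $2e^{-u}$.

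\emph{Upper tails.} For $N\sim\Poi(\lambda)$,
\[
\E\,2^{\lfloor N/2\rfloor}\le\E\,2^{(N-1)_+}=\cosh\lambda\le e^{\min\{\lambda,\lambda^2/2\}}\le e^{3\psi(\lambda)/2}.
\]
By Jensen's inequality, $\E\,2^{\omega\lfloor N/2\rfloor}\le e^{3\omega\psi(\lambda)/2}$ for $\omega\in[0,1]$. Apply Markov's inequality with the weights $\omega_c=\theta_c^2$, and again with $\omega_c=1$. Except with probability $e^{-u}$ each,
\[
W\le3S+2u,\qquad P\le3\sum_c\psi(\lambda_c)+2u\le6S+24V+2u .
\]
The last step uses $(a+b)^2\le2(a-b)^2+8b^2$. Consequently,
\[
\sqrt{2uP}\le\sqrt{12uS}+7\sqrt{uV}+2u\le S/18+56\Delta ,
\]
where we used $\sqrt{12uS}\le S/18+54u$.

\emph{Lower tail.} Write $N_c$ as a sum of $\lceil\lambda_c\rceil$ independent Poisson variables of equal mean, which is at most one. The number of these that are at least $2$ is at most $\lfloor N_c/2\rfloor$. Its expectation is at least $\lambda_c^2/(2e\lceil\lambda_c\rceil)\ge\psi(\lambda_c)/(2e)$. Thus $W$ is at least a sum of independent $[0,1]$-valued variables with total mean at least $S/(2e)$. It follows that
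\[
\E\,e^{-W}\le\exp\bigl(-(1-1/e)\,S/(2e)\bigr)\le e^{-S/9},
\]
so $W\ge S/9-u$ except with probability $e^{-u}$.

Combining these bounds gives $S/18-57\Delta\le Z\le4S+58\Delta$, except with probability $5e^{-u}$.
\end{proof}

\end{document}
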